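\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\gmin}{\underline{\gamma}}
\newcommand{\gav}{\overline{\gamma}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\bf A Dimension-Free Stability Region for Kalman Filtering with Markovian Packet Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a Kalman filter that is accurate without packet losses remains accurate with them, however many states the plant has. To a loss process driven by an irreducible finite Markov chain we attach the region $\Omega=\{z:2\log|z|<\cI(|\arg z|/\pi)\}$, where $\cI$ is the lower-tail large-deviation rate of the arrival frequency. If the spectrum of the plant lies in a compact subset of $\Omega$, the expected covariance and the expected peak covariance are bounded by a polynomial in the loss-free covariance, the noise parameters and a resolvent constant. The polynomial does not depend on the dimension. For aperiodic chains, $\Omega$ is the largest region with this property among open unions of circular arcs centered on the positive real axis. On any such arc of positive length that leaves the closure of $\Omega$, there are normal plants with uniformly bounded loss-free covariance whose expected covariance grows at least like a power of the dimension. Under bounded losses this happens even though each of these plants is stable.
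\end{abstract}

\section{Introduction}

In a networked control system the estimator sees only the measurements that the network delivers, so the error covariance of its Kalman filter is random. Sinopoli et al.~\cite{sinopoli} showed that, under independent losses, there is a critical arrival probability above which the expected covariance is bounded. For Markovian losses, Huang and Dey~\cite{huang} proposed to examine the covariance at the ends of loss bursts. This notion, peak-covariance stability, is related to mean-square stability in~\cite{wuGE}.

Protocols with reserved time slots limit the length of a burst. Xiao, Xie and Fu~\cite{xiao} modeled the burst lengths by a finite Markov chain and gave a sufficient condition for peak-covariance stability in terms of matrix norms. Wu, Shi, Xie and Johansson~\cite{wu} found a weaker sufficient condition that does not depend on the state coordinates. Both works seek to relate the dynamics of the plant to the transition probabilities of the channel.

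For one fixed plant, finiteness of the expected covariance is now known to be an arithmetic matter. Following Mo and Sinopoli~\cite{mo}, Park and Sahai~\cite{park} computed the critical probability for independent losses. It is $1-\rho(A)^{-2}$ unless two distinct eigenvalues of the system matrix $A$ have a ratio that is a root of unity. Matching necessary and sufficient conditions for broad classes of correlated losses appear in~\cite{rohr,marelli}. Under bounded losses, the Skolem--Mahler--Lech argument of Jungers, Kundu and Heemels~\cite{jungers} implies that almost every plant is stable, whatever the transition probabilities are.

These criteria do not say how large the finite covariance is. In a plant with many states it might exceed the loss-free covariance by an arbitrarily large factor. In this paper we ask which spectra exclude this. The answer depends on the transition probabilities and on the frequencies of the unstable modes, and involves no arithmetic. Our contributions are as follows.
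\begin{enumerate}
\item For every irreducible finite-state Markov channel, including that of~\cite{xiao,wu}, we give an explicit region $\Omega\subset\mathbb{C}$. For spectra in a compact subset of $\Omega$, the expected covariance and expected peak covariance are at most $\kappa^\alpha$. Here $\kappa$ bounds the loss-free covariance, the noise parameters and a resolvent constant, and $\alpha$ is independent of the dimension (Theorem~\ref{thm:upper}).
\item For aperiodic channels, $\Omega$ cannot be enlarged within the open unions of arcs centered on the positive real axis. This holds in both the peak-covariance and the mean-square sense (Theorem~\ref{thm:lower} and Corollary~\ref{cor:iff}).
\item For bounded losses, we find the exact opening of the cone in which the bound $\kappa^\alpha$ holds along every loss sequence (Theorem~\ref{thm:sure}).
\end{enumerate}

The comparison of sampling density with bandwidth is classical~\cite{landau}. Wang et al.~\cite{wang} used it to prove observability of finite-dimensional plants under irregular sampling. Krishtal, Mashreghi and Miller~\cite{krishtal} combine sectorial spectra with density conditions in the theory of dynamical frames. The comparison of $2\log|z|$ with an error exponent is familiar from anytime coding~\cite{sahai}. There is no encoder in our problem, and the bandwidth of the plant takes the place of the code rate. To our knowledge, neither the region $\Omega$ nor the growth with dimension outside it has been identified before.

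Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:comparison} compares them with earlier conditions through examples, and Section~\ref{sec:conclusion} concludes.

\textit{Notations}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb{R})$. The transpose, spectrum and spectral radius of $X$ are $X'$, $\sigma(X)$ and $\rho(X)$. We take $\arg z\in(-\pi,\pi]$, with $\arg0=0$ and $\log 0=-\infty$. For $r\geq0$ and $0\leq b\leq1$, the set $\mathrm{Arc}(r,b)\triangleq\{re^{\ii\theta}:|\theta|\leq\pi b\}$ is called a centered arc. The letter $c$ denotes positive constants that may change from line to line.

\section{Problem Setup}\label{sec:setup}
\subsection{System Model}
A plant is a real system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\geq0,$$
with $x_k\in\mathbb{R}^n$. The vectors $x_0,w_k,v_k$ are independent, centered and Gaussian, with covariances $\Sigma_0\geq0$, $Q>0$ and $R>0$. The pair $(A,C)$ is detectable. Without losses, the prediction covariance of the Kalman filter converges to a matrix $\bar P$. With the steady-state gain $K$, it satisfies
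\begin{equation}\label{eq:are}
\bar P=(A-KC)\bar P(A-KC)'+Q+KRK'.
\end{equation}

\begin{definition}
Let $\cE\subset\mathbb{C}$ be compact and $\kappa\geq2$. The class $\mathcal{P}(\cE,\kappa)$ consists of all plants, with any numbers of states and outputs, such that $\sigma(A)\subset\cE$,
\begin{equation}\label{eq:resolvent}
\|(zI-A)^{-1}\|\leq\kappa/\mathrm{dist}(z,\cE)\quad\hbox{for all }z\notin\cE,
\end{equation}
and each of $\|\bar P\|$, $\|Q^{-1}\|$, $\|C'R^{-1}C\|$ and $\|\Sigma_0\|$ is at most $\kappa$.
\end{definition}
Given $\sigma(A)\subset\cE$, condition~\eqref{eq:resolvent} is automatic if $A$ is normal, if $A$ has an eigenvector matrix of condition number at most $\kappa$, or if $\cE$ contains the numerical range of $A$. Every plant with spectrum in the interior of $\cE$ belongs to $\mathcal{P}(\cE,\kappa)$ for some $\kappa$.

\subsection{Markovian Packet-loss Process}
Let $\{\xi_k\}_{k\geq0}$ be an irreducible Markov chain on a finite set $\mathcal{X}$, independent of the plant. Its transition matrix is $\bM$ and its initial law is arbitrary. The measurement $y_k$ is received if $\gamma_k\triangleq\gamma(\xi_k)$ equals $1$, where $\gamma:\mathcal{X}\to\{0,1\}$ takes both values. We write $\cF_k$ for the $\sigma$-field generated by $\xi_0,\ldots,\xi_k$. A \emph{path} is a sequence of states whose transitions all have positive probability.

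In the bounded Markovian model of~\cite{xiao,wu}, the numbers of losses between successive receptions form an irreducible chain on $\{0,\ldots,s\}$, $s\geq1$, with transition matrix $\mathbf{\Pi}=[\pi_{ij}]$. It is the following special case. The states are the pairs $(i,l)$ with $0\leq l\leq i\leq s$, and $\gamma(i,l)=1$ exactly when $l=i$. The chain moves from $(i,l)$ to $(i,l+1)$ if $l<i$, and from $(i,i)$ to $(j,0)$ with probability $\pi_{ij}$. It is aperiodic if, for instance, $\pi_{00}>0$.

Let $\gav\in(0,1)$ be the stationary arrival rate, and let $\gmin$ be the smallest fraction of receptions on a cycle of the chain. The losses are \emph{bounded} exactly when $\gmin>0$. Removing cycles from a path gives
\begin{equation}\label{eq:cycle}
\gamma_t+\cdots+\gamma_{t+m-1}\geq\gmin\,(m-|\mathcal{X}|).
\end{equation}
Put $\bM_\theta\triangleq\bM\,\mathrm{diag}(e^{-\theta\gamma(x)})_{x\in\mathcal{X}}$ and
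$$\cI(b)\triangleq\sup_{\theta\geq0}\{-\theta b-\log\rho(\bM_\theta)\}\in[0,\infty],\qquad0\leq b\leq1.$$
This function is convex, nonincreasing and lower semicontinuous. The convex function $\log\rho(\bM_\theta)$ vanishes at $0$ with derivative $-\gav$, so $\cI(b)>0$ exactly when $b<\gav$. By~\eqref{eq:cycle} and by repeating a minimizing cycle, $\log\rho(\bM_\theta)$ lies between $-\theta\gmin-c$ and $-\theta\gmin$. Hence $\cI(b)=\infty$ exactly when $b<\gmin$, and $\cI$ is continuous on $(\gmin,1]$.

We use two standard facts. The Perron--Frobenius theorem and Markov's inequality give, for $\theta\geq0$,
\begin{equation}\label{eq:chernoff}
\PP(\gamma_t+\cdots+\gamma_{t+m-1}\leq a\mid\cF_t)\leq c_\theta\,e^{\theta a}\rho(\bM_\theta)^m.
\end{equation}
The large deviation principle for finite chains~\cite[Theorem~3.1.2]{dembo} gives, from any initial state,
\begin{equation}\label{eq:ldp}
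\lim_{m\to\infty}m^{-1}\log\PP(\gamma_1+\cdots+\gamma_m\leq bm)=-\cI(b),\qquad\gmin<b\leq1.
\end{equation}

\subsection{Kalman Filtering with Packet Losses}
The estimator knows which packets have arrived. Its prediction covariance obeys~\cite{sinopoli}
$$P_{k+1}=AP_kA'+Q-\gamma_kAP_kC'(CP_kC'+R)^{-1}CP_kA',\qquad P_0=\Sigma_0.$$
We work with a deterministic description of $P_k$, which goes back to~\cite{bertsekas}. Given the arrivals, call a sequence $x_0,\ldots,x_k$ \emph{feasible} if $x_0=\Sigma_0^{1/2}u_{-1}$ and $x_{t+1}=Ax_t+Q^{1/2}u_t$, where
$$\sum_{t=-1}^{k-1}\|u_t\|^2+\sum_{t=0}^{k-1}\gamma_t\|R^{-1/2}Cx_t\|^2\leq1.$$
\begin{lemma}\label{lem:feasible}
Every feasible sequence satisfies $x_kx_k'\leq P_k$, and the maximum of $\|x_k\|^2$ over feasible sequences is $\|P_k\|$.
\end{lemma}
{\it Proof.} Stack the $u_t$ into a vector $u$. Write $x_k=Gu$, and write $Hu$ for the stack of the vectors $\gamma_tR^{-1/2}Cx_t$. Gaussian conditioning gives $P_k=G(I+H'H)^{-1}G'$. Feasibility means $u'(I+H'H)u\leq1$, so the feasible endpoints form the image of the unit ball under $P_k^{1/2}$.\hfill$\square$

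\subsection{Problems of Interest}
Let $\beta_1<\beta_2<\cdots$ be the times $k\geq1$ at which $\gamma_{k-1}=0$ and $\gamma_k=1$. A plant is peak-covariance stable if $\sup_j\EE\|P_{\beta_j}\|<\infty$, and mean-square stable if $\sup_k\|\EE P_k\|<\infty$. We ask for bounds that hold for plants of all sizes at once.
\begin{definition}
The filter is uniformly peak-covariance stable on $\cE$ if, for every $\kappa$, the quantity $\sup_j\EE\|P_{\beta_j}\|$ is bounded on $\mathcal{P}(\cE,\kappa)$. It is uniformly mean-square stable on $\cE$ if the same is true of $\sup_k\|\EE P_k\|$.
\end{definition}

\section{Main Results}\label{sec:main}

Define the \emph{stability region} of the channel by
$$\Omega\triangleq\big\{z\in\mathbb{C}:\ 2\log|z|<\cI(|\arg z|/\pi)\big\}.$$
It is an open union of centered arcs. It contains the open unit disc and the cone $|\arg z|<\pi\gmin$.

\begin{theorem}\label{thm:upper}
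Let $\cE\subset\Omega$ be compact. There is $\alpha$, depending only on $\cE$ and the channel, such that for every $\kappa\geq2$ and every plant in $\mathcal{P}(\cE,\kappa)$,
$$\sup_k\EE\|P_k\|\leq\kappa^\alpha\qquad\hbox{and}\qquad\sup_j\EE\|P_{\beta_j}\|\leq\kappa^\alpha.$$
\end{theorem}

\begin{theorem}\label{thm:lower}
Let the chain be aperiodic, let $\gmin<b\leq1$, and let $2\log r>\cI(b)$. There are $\kappa\geq2$, $c>0$ and plants in $\mathcal{P}(\mathrm{Arc}(r,b),\kappa)$ of arbitrarily large dimension $n$ such that
$$\sup_k\|\EE P_k\|\geq n^c\qquad\hbox{and}\qquad\sup_j\|\EE P_{\beta_j}\|\geq n^c,$$
where infinite values are allowed. In these plants $A/r$ is orthogonal, $C$ is an orthogonal projection, and $Q=R=\Sigma_0=I$. If the losses are bounded, each plant can moreover be chosen so that its $P_k$ is bounded over all times and all paths.
\end{theorem}

The hypotheses on $r$ and $b$ hold whenever $b>0$ and $re^{\ii\pi b}$ lies outside the closure of $\Omega$. Together the two theorems give an exact characterization.

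\begin{corollary}\label{cor:iff}
Let the chain be aperiodic, and let $\mathcal{O}\subset\mathbb{C}$ be an open union of centered arcs. The following are equivalent:
\begin{enumerate}
\item[(i)] the filter is uniformly peak-covariance stable on every compact subset of $\mathcal{O}$;
\item[(ii)] the filter is uniformly mean-square stable on every compact subset of $\mathcal{O}$;
\item[(iii)] $\mathcal{O}\subset\Omega$.
\end{enumerate}
\end{corollary}
{\it Proof.} By Theorem~\ref{thm:upper}, (iii) implies (i) and (ii). If $z\in\mathcal{O}\setminus\Omega$, then $\cI(|\arg z|/\pi)\leq2\log|z|$, so $|\arg z|\geq\pi\gmin$. Increase $|z|$ slightly, and also $|\arg z|$ if it is less than $\pi$. This gives an arc $\mathrm{Arc}(r,b)\subset\mathcal{O}$ to which Theorem~\ref{thm:lower} applies, so (i) and (ii) fail.\hfill$\square$

\begin{theorem}\label{thm:sure}
Let the losses be bounded. Let $\cE$ be compact, with $|\arg z|<\pi\gmin$ for all $z\in\cE$ such that $|z|\geq1$. Then there is $\alpha$, depending only on $\cE$ and the channel, such that $\|P_k\|\leq\kappa^\alpha$ for every plant in $\mathcal{P}(\cE,\kappa)$, every path and every $k$. On the other hand, for each $r\geq1$ there is a plant with normal $A$ and $\sigma(A)\subset\mathrm{Arc}(r,\gmin)$ whose $P_k$ is unbounded along a periodic path.
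\end{theorem}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:sure}}
The plan is to rebuild a lost output from the packets of the preceding $O(\log\kappa)$ slots, using scalar coefficients that do not depend on the plant. In this subsection, constants never depend on the plant or on $\kappa$.

The coefficients come from the next lemma. It is a finite, quantitative version of uniqueness theorems of Carlson type~\cite[Chapter~9]{boas}, and uses the Blaschke-product method of that theory.

\begin{lemma}\label{lem:muntz}
Let $0\leq b<d\leq1$ and $h>0$. There are an integer $\Theta$ and a constant $c$ with the following property. Let $\ell\geq1$ be an integer, let $N=\Theta\ell$, and let $\lambda_1<\cdots<\lambda_N$ be positive integers with $\lambda_i\leq i/d+\ell$. Then there are $a_i\in\mathbb{C}$ with $\sum_i|a_i|\leq e^{c\ell}$ and
$$\Big|1-\sum_{i=1}^Na_iz^{-\lambda_i}\Big|\leq e^{-\ell}\qquad\hbox{whenever }e^{-h}\leq|z|\leq e^h,\ |\arg z|\leq\pi b.$$
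\end{lemma}
{\it Proof.} Put $D=N/d+2\ell$, $\varepsilon=\ell/D=(\Theta/d+2)^{-1}$ and $w(\zeta)=D(1-\zeta)-\ell$. Then $w(\zeta_0)=0$ and $w(\zeta_i)=\lambda_i$ at the points
$$\zeta_0=1-\varepsilon,\qquad\zeta_i=1-(\lambda_i+\ell)/D\in[0,\zeta_0).$$
For $z$ as in the statement and $|\zeta|=1$, we have $|z^{-w(\zeta)}|\leq e^{u(\zeta)}$, where
$$u(\zeta)=h\big(D(1-\mathrm{Re}\,\zeta)+\ell\big)+\pi bD\,|\mathrm{Im}\,\zeta|\geq0.$$
Let $O$ be an outer function on the unit disc with boundary modulus $e^{-u}$. Both $O$ and $f(\zeta)=z^{-w(\zeta)}O(\zeta)$ are bounded by $1$. Let $B(\zeta)=\prod_{i=1}^N(\zeta-\zeta_i)/(1-\zeta_i\zeta)$. The Poisson integral of $f/B$ at $\zeta_0$ has modulus at most $1$. By the residue theorem it equals
$$\frac{f(\zeta_0)}{B(\zeta_0)}+\sum_{i=1}^N\frac{f(\zeta_i)(1-\zeta_0^2)}{B'(\zeta_i)(\zeta_i-\zeta_0)(1-\zeta_0\zeta_i)}.$$
Multiply by $B(\zeta_0)/O(\zeta_0)$, and call the modulus of this number $\eta$. We obtain $|1-\sum_i a_iz^{-\lambda_i}|\leq\eta$, where the $a_i$ do not depend on $z$ and $|a_i|\leq\eta D/|B'(\zeta_i)|$.

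We now estimate $\eta$. Evaluating the Poisson integral of $u$ gives
$$-\log|O(\zeta_0)|=2h\ell+bD\,\frac{1-\zeta_0^2}{\zeta_0}\log\frac{1+\zeta_0}{1-\zeta_0}\leq\ell\,(2b\log\Theta+c_0),$$
with $c_0$ depending only on $h$ and $d$. With $x=1-\zeta_i$, we have
$$\frac{\zeta_0-\zeta_i}{1-\zeta_i\zeta_0}=1-\frac{\varepsilon(2-x)}{x+\varepsilon-x\varepsilon}\leq\exp\Big(\varepsilon-\frac{2\varepsilon}{x+\varepsilon}\Big)\leq\exp\Big(\varepsilon-\frac{2d\ell}{i+3\ell}\Big).$$
Hence $\log|B(\zeta_0)|\leq\ell-2d\ell\log(\Theta/4)$. Since $d>b$, a large fixed $\Theta$ gives $\eta\leq e^{-\ell}$.

Finally, $|\zeta_i-\zeta_j|\geq|i-j|/D$ gives $|B'(\zeta_i)|\geq(i-1)!\,(N-i)!/D^{N-1}$. Therefore $\sum_i|a_i|\leq(2D)^N/(N-1)!\leq e^{c\ell}$.\hfill$\square$

\medskip
Fix a plant in $\mathcal{P}(\cE,\kappa)$. Put $V(x)=\|\bar P^{-1/2}x\|$, and let $p_t$ be the maximum of $V(x_t)$ over feasible sequences. Since $\kappa^{-1}I\leq Q\leq\bar P\leq\kappa I$, Lemma~\ref{lem:feasible} gives $\|P_t\|\leq\kappa p_t^2$ and $p_0\leq\kappa$. If $r_0\geq1$ exceeds $\max_{\cE}|z|$, then Cauchy's formula and~\eqref{eq:resolvent} give
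\begin{equation}\label{eq:open}
\|A^i\|\leq c\kappa r_0^i,\qquad\hbox{and hence}\qquad p_{t+i}\leq c\kappa^2(i+1)r_0^i\max\{p_t,1\}.
\end{equation}
Call a pair $(r,d)$ with $r\geq1$ and $0<d\leq1$ \emph{admissible} if $|\arg z|<\pi d$ for all $z\in\cE$ with $|z|\geq r$. The next lemma says that arrivals at local rate $d$ then limit the growth of $p_t$ to the rate $r$. Put $\mu\triangleq1-\kappa^{-2}/8$.

\begin{lemma}\label{lem:step}
For each admissible pair $(r,d)$ there are an integer $\Lambda\geq1$ and a constant $c\geq1$ with the following property. Let $\ell\geq c\log\kappa$ be an integer, $L=\Lambda\ell$ and $t\geq L$. If
\begin{equation}\label{eq:dense}
\gamma_{t-1}+\cdots+\gamma_{t-j}\geq d(j-\ell)\qquad\hbox{for }1\leq j\leq L,
\end{equation}
then
$$p_{t+1}\leq\max\Big\{\mu\max_{0\leq i\leq L}r^ip_{t-i},\ e^{c\ell}\Big\}.$$
\end{lemma}
{\it Proof.} By compactness there are $0<r_-<1<r_+$ and $0<b<d$ such that $\cE/r$ lies in the interior of
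$$\mathcal{D}=\{|z|\leq r_-\}\cup\{|z|\leq r_+,\ |\arg z|\leq\pi b\}.$$
The resolvent of $\tilde A=A/r$ has norm at most $c\kappa$ on $\partial\mathcal{D}$.

Take $\Theta$ from Lemma~\ref{lem:muntz}, with $[r_-,r_+]\subset[e^{-h},e^h]$, and let $\Lambda\geq\Theta/d+1$. Let $\lambda_1<\lambda_2<\cdots$ be the positive lags with $\gamma_{t-\lambda_i}=1$. Applying~\eqref{eq:dense} with $j=\lfloor(i-1)/d\rfloor+\ell+1$ shows that $\lambda_i\leq i/d+\ell$ for $i\leq N=\Theta\ell$. With the coefficients of Lemma~\ref{lem:muntz}, form the polynomial
$$f(z)=z^L-\sum_{i=1}^Na_iz^{L-\lambda_i}.$$
Then $|f(z)|\leq e^{-\ell}|z|^L$ for $r_-\leq|z|\leq r_+$ and $|\arg z|\leq\pi b$. On $|z|=r_-$ we have $|f(z)|\leq(1+e^{c\ell})r_-^{L-\lambda_N}$, which is at most $e^{-\ell}$ once $\Lambda$ is fixed large enough.

Write $f(\tilde A)=\frac1{2\pi\ii}\oint_{\partial\mathcal{D}}f(z)(zI-\tilde A)^{-1}dz$. On the part of the contour in the unit disc, $|f|\leq e^{-\ell}$. On the remaining part, substitute
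$$(zI-\tilde A)^{-1}=\sum_{j=0}^{L-1}z^{-j-1}\tilde A^j+z^{-L}(zI-\tilde A)^{-1}\tilde A^L.$$
The scalar integrals of $f(z)z^{-j-1}$ can be moved to $\mathrm{Arc}(1,b)$, where again $|f|\leq e^{-\ell}$. In the last term, $|f(z)z^{-L}|\leq e^{-\ell}$. Thus, for every vector $x$,
\begin{equation}\label{eq:calculus}
\|f(\tilde A)x\|\leq c\kappa Le^{-\ell}\max_{0\leq j\leq L}\|\tilde A^jx\|.
\end{equation}

Let $x_0,\ldots,x_{t+1}$ be feasible and put $x=x_{t-L}$. By~\eqref{eq:open}, $\|A^{L-i}x-x_{t-i}\|\leq e^{c\ell}$ for $0\leq i\leq L$; powers of $\kappa$ are absorbed because $\ell\geq\log\kappa$. Apply $R^{-1/2}C$, whose norm is at most $\kappa^{1/2}$, to the identity
$$A^Lx=\sum_ia_ir^{\lambda_i}A^{L-\lambda_i}x+r^Lf(\tilde A)x.$$
Feasibility gives $\|R^{-1/2}Cx_{t-\lambda_i}\|\leq1$ and $\|x_{t-i}\|\leq\kappa^{1/2}p_{t-i}$. With $p^*=\max_{0\leq i\leq L}r^ip_{t-i}$, inequality~\eqref{eq:calculus} yields
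$$\|R^{-1/2}Cx_t\|\leq c\kappa^2Le^{-\ell}p^*+e^{c\ell}\leq\tfrac14\kappa^{-2}p^*+e^{c\ell},$$
provided that $\ell/\log\kappa$ is large enough.

By~\eqref{eq:are}, $(A-KC)\bar P(A-KC)'\leq(1-\kappa^{-2})\bar P$ and $KRK'\leq\bar P$. Writing $x_{t+1}=(A-KC)x_t+KCx_t+Q^{1/2}u_t$, we get
$$V(x_{t+1})\leq(1-\tfrac12\kappa^{-2})V(x_t)+\|R^{-1/2}Cx_t\|+1\leq(1-\tfrac14\kappa^{-2})p^*+e^{c\ell}.$$
The right side is at most $\max\{\mu p^*,8\kappa^2e^{c\ell}\}$. Enlarging $c$ finishes the proof.\hfill$\square$

\medskip
Lemma~\ref{lem:step} needs evenly spread arrivals. Every arrival pattern is evenly spread on most blocks of some scale, and this allows us to use the exact exponent $\cI$.

\begin{lemma}\label{lem:growth}
Let $\cE\subset\Omega$ be compact. There is $q>2$ such that for every $\varepsilon>0$ there are an integer $T_0$ and a constant $c$ with the following property. If $T\geq c\log\kappa$ is a multiple of $T_0$ and $t\geq0$, there is a function $\Gamma\geq1$ of $\gamma_t,\ldots,\gamma_{t+T-1}$ such that
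$$\max_{t\leq u\leq t+T}p_u\leq\Gamma\max\{p_t,1\},\qquad\EE[\Gamma^q\mid\cF_t]\leq e^{\varepsilon T}.$$
\end{lemma}
{\it Proof.} \emph{Step 1: levels.} Choose an integer $J$ so large that $\cE$ stays in $\Omega$ when it is multiplied by $e^{1/J+\ii\theta}$ with $|\theta|\leq\pi/J$. For $0\leq j<J$, let $m_j$ be the largest modulus of a point of $\cE$ with $|\arg z|\geq\pi j/J$, or $0$ if there is none. Put $r_j=1$ if $m_j<1$, and $r_j=e^{1/J}m_j$ otherwise. Then~\eqref{eq:open} holds with this $r_0$, and $(r_j,j/J)$ is admissible for $j\geq1$.

If $r_j>1$, the choice of $J$ gives $2\log r_j<\cI((j+1)/J)$. Fix $q>2$ such that these strict inequalities persist with $q$ in place of $2$. For a block $B$ of $m$ consecutive slots starting at $u$, let $d(B)$ be its fraction of receptions and let $j(B)=\min\{\lfloor Jd(B)\rfloor,J-1\}$. Since $j(B)=j$ forces $d(B)\leq(j+1)/J$, inequality~\eqref{eq:chernoff} gives
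\begin{equation}\label{eq:level}
\EE\big[r_{j(B)}^{qm}\mid\cF_u\big]\leq c_0,
\end{equation}
with $c_0\geq1$ independent of $m$.

\emph{Step 2: regular blocks.} Let $\delta=1/\Xi$ for a large integer $\Xi$, and put $T_0=\Xi^{\Xi^4}$. All blocks below have a length $m\geq T/T_0$ for which $\delta m$ is an integer. By enlarging the constant in the statement we may make $\delta m/\log\kappa$ as large as needed.

Call $B$ \emph{regular} if each subinterval, of length $i$ say, contains at least $d(B)i-3\delta m$ receptions. We claim that a regular block starting at $u$ satisfies
\begin{equation}\label{eq:regular}
p_{u+i}\leq e^{c_1\delta m}\,r_{j(B)}^{\,i}\max\{p_u,1\},\qquad0\leq i\leq m,
\end{equation}
with $c_1\geq1$ independent of $\delta$. By~\eqref{eq:open}, this bound holds for every block if $r_{j(B)}$ is replaced by $r_0$. That covers $j(B)=0$.

If $j=j(B)\geq1$, use Lemma~\ref{lem:step} with the pair $(r_j,j/J)$ and $\ell=3J\delta m$. For $i\leq L$, the bound~\eqref{eq:regular} follows from~\eqref{eq:open}, because $c\kappa^2(L+1)r_0^L\leq e^{c\ell}$. At the times $u+L,\ldots,u+m-1$, regularity gives~\eqref{eq:dense}. So~\eqref{eq:regular} follows by induction on $i$.

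\emph{Step 3: choice of scale.} We use the standard energy-increment argument. For $0\leq g\leq\Xi^4$, split the $T$ slots into $\Xi^g$ equal blocks, and let $f_g$ be the function equal to $d(B)$ on each block $B$. Under the uniform measure on the slots, the differences $f_{g+1}-f_g$ are orthogonal and their squared norms sum to at most $1$. So for some $g<\Xi^4$ the mean of $|f_{g+1}-f_g|$ is at most $\delta^2$.

On all but a fraction $\delta$ of the blocks of generation $g$, the mean of $|f_{g+1}-f_g|$ is then at most $\delta$. Such a block is regular, since a subinterval consists of blocks of generation $g+1$ and at most $2\delta m$ further slots. Multiplying the bounds of Step~2 over the blocks proves the first assertion, with
$$\Gamma=e^{(c_1+\log r_0)\delta T}\max_{g<\Xi^4}\ \prod_{B\text{ of generation }g}r_{j(B)}^{|B|}.$$
By~\eqref{eq:level} and successive conditioning, $\EE[\Gamma^q\mid\cF_t]\leq\Xi^4c_0^{T_0}e^{q(c_1+\log r_0)\delta T}$. This is at most $e^{\varepsilon T}$ if first $\delta$ is small and then $T$ is large.\hfill$\square$

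\medskip
{\it Proof of Theorem~\ref{thm:upper}.} A point $z\in\cE$ with $|z|\geq1$ has $\cI(|\arg z|/\pi)>0$, that is, $|\arg z|<\pi\gav$. By compactness, $(1,d)$ is admissible for some $d\in(0,\gav)$. Choose $\theta>0$ with $e^{\theta d}\rho(\bM_\theta)\leq1$. Take $\Lambda$ and the threshold $\bar p=e^{c\ell}$ from Lemma~\ref{lem:step} for this pair, and put $T=2\Lambda\ell$. The integer $\ell$ is chosen below.

Call the block $B_i=[iT,(i+1)T)$ \emph{typical} if each subinterval, of length $j$ say, contains at least $d(j-\ell/2)$ receptions. Let $\chi_i=0$ if $B_i$ is typical and $\chi_i=1$ otherwise, and put $\chi_{-1}=1$. By~\eqref{eq:chernoff}, for large $\ell$,
$$\PP(\chi_i=1\mid\cF_{iT})\leq cT^2e^{-\theta d\ell/2}\leq e^{-c_2T},\qquad c_2=\theta d/(8\Lambda).$$
Apply Lemma~\ref{lem:growth} with $\varepsilon=c_2(1-2/q)/4$, and let $\Gamma_i$ be the variable attached to $B_i$. Let $\ell$ be the least multiple of $T_0$ above $c\log\kappa$, with $c$ sufficiently large. H\"older's inequality gives
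\begin{equation}\label{eq:holder}
\EE[\Gamma_i^2\mid\cF_{iT}]\leq e^{\varepsilon T},\qquad\EE[\Gamma_i^2\chi_i\mid\cF_{iT}]\leq e^{-3\varepsilon T}.
\end{equation}

Let $W_i$ be the maximum of $\bar p$ and the $p_u$ with $iT<u\leq(i+1)T$, and put $W_{-1}=\bar p\geq p_0$. We always have $W_i\leq\Gamma_iW_{i-1}$. If $\chi_{i-1}=\chi_i=0$, then~\eqref{eq:dense} holds at each $t\in B_i$, and Lemma~\ref{lem:step} gives $W_i\leq\max\{\mu W_{i-1},\bar p\}$. Define $Y_i=W_i^2e^{2\varepsilon T\chi_i}$. By~\eqref{eq:holder},
$$\EE[Y_i\mid\cF_{iT}]\leq\begin{cases}(\mu^2+e^{-\varepsilon T})Y_{i-1}+\bar p^2,&\chi_{i-1}=0,\\ 2e^{-\varepsilon T}Y_{i-1},&\chi_{i-1}=1.\end{cases}$$
Our choice of $\ell$ ensures $e^{-\varepsilon T}\leq\kappa^{-2}/16\leq\mu-\mu^2$. So in both cases
\begin{equation}\label{eq:drift}
\EE[Y_i\mid\cF_{iT}]\leq\mu Y_{i-1}+\bar p^2.
\end{equation}
Hence $\EE Y_i\leq Y_{-1}+\bar p^2/(1-\mu)$, and this is at most $\kappa^c$ because $\ell=O(\log\kappa)$. Since $\|P_k\|\leq\kappa Y_i$ for $iT<k\leq(i+1)T$, the first bound follows.

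For the second, put $\nu_j=\lceil\beta_j/T\rceil-1$. This is a stopping time of the filtration $(\cF_{(i+1)T})_i$, to which $Y_i$ is adapted, and $\nu_{j+T}\geq\nu_j+1$. Since the chain is finite and irreducible, $\EE\beta_1$ and $\EE(\beta_{j+1}-\beta_j)$ are at most $c$. Thus $\EE(\nu_{j+T}-\nu_j)\leq c$ for all $j$, and $\EE\nu_j\leq c$ for $j\leq T$.

By~\eqref{eq:drift}, $Y_i-i\bar p^2$ is a supermartingale. Optional stopping and Fatou's lemma give $\EE Y_{\nu_j}\leq Y_{-1}+c\bar p^2$ for $j\leq T$, and
$$\EE Y_{\nu_{j+T}}\leq\EE Y_{\nu_j+1}+c\bar p^2\leq\mu\,\EE Y_{\nu_j}+c\bar p^2.$$
So $\sup_j\EE Y_{\nu_j}\leq\kappa^c$. As $\|P_{\beta_j}\|\leq\kappa Y_{\nu_j}$, the proof is complete.\hfill$\square$

\medskip
{\it Proof of Theorem~\ref{thm:sure}.} The pair $(1,\gmin)$ is admissible. Take $\ell=O(\log\kappa)$ large enough for Lemma~\ref{lem:step} and at least $|\mathcal{X}|$. By~\eqref{eq:cycle}, condition~\eqref{eq:dense} holds at all $t\geq L$. Hence $p_t\leq\max\{p_0,\ldots,p_L,e^{c\ell}\}$ for all $t$, and this is at most $\kappa^c$ by~\eqref{eq:open}.

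For the second statement, repeat a minimizing cycle of length $N$, with receptions at the positions $Z\subset\{0,\ldots,N-1\}$. The trigonometric polynomial $\prod_{a\in Z}\sin(\pi(t-a)/N)$ vanishes at all reception times and has frequencies in $[-\pi\gmin,\pi\gmin]\subset(-\pi,\pi)$. On the integers it equals $CU^tx$, where $U$ is orthogonal with $\sigma(U)\subset\mathrm{Arc}(1,\gmin)$, the pair $(U,C)$ is observable, and $\|x\|=1$. Let $A=rU$ and $Q=I$. Put $a_0=0$ and $a_{t+1}=ra_t+k^{-1/2}$. The sequence $x_t=a_tU^tx$, $t\leq k$, is feasible. Therefore $\|P_k\|\geq a_k^2\geq k$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
We build one plant that has an invisible trajectory for each of exponentially many arrival patterns of density below $b$. These trajectories must overlap a common direction, so that their contributions to $\EE P_k$ add up. The main difficulty is to keep the plant uniformly observable when nothing is lost.

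Note that $r>1$. By continuity of $\cI$ we may decrease $b$ slightly and assume $b<1$. Fix a state $o$ with $\gamma(o)=0$ from which a reception can follow in one step. For a large integer $N$, put $k=\lfloor bN\rfloor-3$, and let $\cZ$ be the family of subsets of $\{0,\ldots,N-1\}$ with at most $k-2$ elements. Define
$$\pi_N=\PP(\xi_N=o,\ \gamma_1+\cdots+\gamma_N\leq k-2\mid\xi_0=o).$$
By aperiodicity, $o$ can be reached from every state in the same fixed number of steps. So~\eqref{eq:ldp} and the continuity of $\cI$ give $\liminf N^{-1}\log\pi_N\geq-\cI(b)$. Fix a large \emph{prime} $N$ with
\begin{equation}\label{eq:prime}
r^{2N}\pi_N\geq4.
\end{equation}
Number the slots of such a loop from $o$ to $o$ by $0,\ldots,N-1$. Fix a reception pattern $Z_*\in\cZ$ such that a loop with this pattern has probability $\pi_*>0$. Fix also a set $Z_\circ\supset Z_*$ of exactly $k$ elements of $\{0,\ldots,N-1\}$.

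We use three more integers. The first, $D$, is fixed in Lemma~\ref{lem:hautus}. Then $H>2D+1$ is fixed so that
\begin{equation}\label{eq:H}
(r^{2N}\pi_*)^{2D+1}\,2^{H-2D-1}\geq2.
\end{equation}
The third, $J$, tends to infinity, and we put $T=JHN$. In this subsection, constants never depend on $J$.

Block $i$ is the set $iN+\{0,\ldots,N-1\}$. It is \emph{free} if $0\leq i<JH$ and $\mathrm{dist}(i,H\mathbb{Z})>D$. A \emph{pattern} is a set $S=\bigcup_{0\leq i<JH}(iN+Z_i)$, where $Z_i\in\cZ$ is arbitrary for free blocks and $Z_i=Z_*$ for the others.

Choose a unit vector $v\in\mathbb{R}^{\cZ}$ and a basis of unit vectors $\{v_Z\}_{Z\in\cZ}$ with $\langle v_Z,v\rangle^2\geq1/2$. Let $\cK$ be the tensor product of one copy of $\mathbb{C}^{\cZ}$ for each free block. Define
$$v_S=\bigotimes_{i\text{ free}}v_{Z_i},\qquad\cK_t=\mathrm{span}\{v_S:\ S\hbox{ is a pattern containing }t\}.$$
The next lemma says that a sequence with values $a_t\in\cK_t$ cannot be concentrated, within the band, near a single frequency.

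\begin{lemma}\label{lem:hautus}
There is $D$ such that for every $H>2D+1$ there is $c>0$ with the following property. For all $J$, all $a_t\in\cK_t$ and all $|\zeta|=1$,
\begin{equation}\label{eq:hautus}
\int_{-\pi b}^{\pi b}|e^{\ii\theta}-\zeta|^2\,\Big\|\sum_{t=0}^{T-1}a_te^{\ii\theta t}\Big\|^2d\theta\geq c\sum_{t=0}^{T-1}\|a_t\|^2.
\end{equation}
\end{lemma}
{\it Proof.} Replacing $\theta$ by $-\theta$ and $\zeta$ by $\bar\zeta$, we may work with $\hat a(\theta)=\sum_ta_te^{-\ii\theta t}$.

\emph{Step 1: a band-limited annihilator.} Let
$$G(t)=\prod_{a\in Z_\circ}\sin\frac{\pi(t-a)}N=\sum_{j=0}^kg_je^{\ii\omega_jt},\qquad\omega_j=\frac{\pi(2j-k)}N.$$
Up to a nonzero factor, $g_j$ is a sum of $\binom kj$ roots of unity of order dividing $N$. As $N$ is prime, such a sum can vanish only if $N$ divides the number of terms. Since $k<N$, every $g_j$ is nonzero.

Let $q_\circ(t)=\prod_{a\in Z_\circ}(t-a)$. For each $Z\in\cZ$, choose a monic complex polynomial $q_Z$ of degree $k$ whose set of real zeros is $Z$ and whose zeros have the same sum as those of $q_\circ$. This is possible because at least two zeros are at our disposal. Then $q_Z/q_\circ=1+O(t^{-2})$ at infinity. Define operators on $\mathbb{C}^{\cZ}$ and on $\cK$ by
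$$\Phi(t)v_Z=\frac{q_Z(t)}{q_\circ(t)}\,v_Z,\qquad F(t)=G(t)\bigotimes_{i\text{ free}}\Phi(t-iN).$$
The zeros of $G$ cancel all poles, so $F$ is entire of exponential type at most $\pi k/N$. Moreover,
\begin{equation}\label{eq:kill}
F(t)\,\cK_t=\{0\}\qquad\hbox{for every integer }t.
\end{equation}
Indeed, let $t\in S$ lie in block $i$. If the block is free, then $q_{Z_i}(t-iN)=0$. If it is not, then $G(t)=0$ and no factor has a pole at $t$. In both cases $F(t)v_S=0$.

For real $t\in[iN-\frac12,(i+1)N-\frac12]$ we have
$$\|G(t)\Phi(t-iN)\|\leq c,\qquad\|\Phi(t-i'N)^{\pm1}-I\|\leq c\,(i-i')^{-2}\quad(i'\neq i).$$
Norms multiply under tensor products, and $\|\bigotimes_iX_i-I\|\leq\prod_i(1+\|X_i-I\|)-1$. Hence, on the real line and for large $D$,
\begin{equation}\label{eq:Fbound}
\|F(t)\|\leq c,\qquad\|F(t)-G(t)I\|\leq c/D\quad\hbox{if }\mathrm{dist}(t,HN\mathbb{Z})\leq DN/2.
\end{equation}
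These constants do not depend on $D$, $H$ or $J$.

\emph{Step 2: recovering the $a_t$ from a smaller band.} For $l=1,3$, put $w_l=\pi(k+l)/N\leq\pi b$ and
$$f_l(t)=\sum_ua_u\frac{\sin w_l(t-u)}{\pi(t-u)}.$$
The Fourier transform of $f_l$ is $\hat a$ restricted to $[-w_l,w_l]$. By the Paley--Wiener theorem, an operator-valued entire function $X$ of type at most $w_l$ that is square integrable on $\mathbb{R}$ satisfies
\begin{equation}\label{eq:reproduce}
\int_{\mathbb{R}}X(t)f_l(t)\,dt=\sum_uX(u)a_u.
\end{equation}
Fix a Schwartz function $\psi$ with $\int\psi=1$ whose Fourier transform is nonnegative and supported in $[-\pi/N,\pi/N]$. Then $\psi(0)>0$.

Let $u=iN+j\in[0,T)$ with $0\leq j<N$. We modify $F$ to remove its zero at $u$. If block $i$ is free, replace each $q_Z$ by $q_{Z\setminus\{j\}}$ in the $i$th tensor factor. Otherwise multiply $F(t)$ by $(q_{Z_*\setminus\{j\}}/q_\circ)(t-iN)$. The resulting function $F_u$ is entire of type at most $\pi k/N$, and it annihilates $\cK_t$ at every integer $t\neq u$.

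The product of $G$ and the modified factor is invertible at $u$, and its value there belongs to a fixed finite set. So the estimates of Step~1 give $\|F_u(t)\|\leq c$ on $\mathbb{R}$ and $\|F_u(u)^{-1}\|\leq c$. Taking $X(t)=\psi(t-u)F_u(t)$ in~\eqref{eq:reproduce}, we get $\|a_u\|\leq c\int|\psi(t-u)|\,\|f_1(t)\|\,dt$. The Cauchy--Schwarz inequality and summation over $u$ give
\begin{equation}\label{eq:riesz}
\sum_u\|a_u\|^2\leq c\|f_1\|_2^2\leq c\|f_3\|_2^2.
\end{equation}
Write $\zeta=e^{\ii\varphi}$ with $|\varphi|\leq\pi$. If $|\varphi|\geq\pi(k+2)/N$, then $|e^{\ii\theta}-\zeta|\geq c$ on $[-w_1,w_1]$. In this case~\eqref{eq:hautus} follows from~\eqref{eq:riesz} and Plancherel's theorem.

\emph{Step 3: frequencies inside the band.} Now let $|\varphi|<\pi(k+2)/N$, and choose $j$ with $|\varphi+\omega_j|\leq2\pi/N$. Put $y(t)=e^{-\ii\varphi t}f_3(t)$. For $\tau\in HN\mathbb{Z}$, the function $X(t)=e^{-\ii(\varphi+\omega_j)t}\psi(t-\tau)F(t)$ has type at most $w_3$. By~\eqref{eq:kill} and~\eqref{eq:reproduce},
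\begin{equation}\label{eq:zero}
\int e^{-\ii\omega_jt}\psi(t-\tau)F(t)\,y(t)\,dt=0.
\end{equation}
The frequencies of $G$ are $2\pi/N$ apart, so $\int e^{-\ii\omega_jt}\psi(t-\tau)G(t)\,dt=g_j$. By~\eqref{eq:Fbound} we can fix $D$, independently of $H$, $J$, $j$ and $\tau$, so that
$$\Big\|\int e^{-\ii\omega_jt}\psi(t-\tau)F(t)\,dt-g_jI\Big\|\leq\tfrac12|g_j|.$$
Write $y(t)=y(\tau)+(y(t)-y(\tau))$ in~\eqref{eq:zero}. This gives
$$\|y(\tau)\|\leq c\int|\psi(t-\tau)|\,\|y(t)-y(\tau)\|\,dt\leq c\int\Psi(t-\tau)\,\|\dot y(t)\|\,dt,$$
where $\Psi(t)=\int_{|u|\geq|t|}|\psi(u)|\,du$ decays rapidly. Hence $\sum_\tau\|y(\tau)\|^2\leq c\|\dot y\|_2^2$. Integrating $\dot y$ from each $\tau$ to the next, we obtain
$$\|f_3\|_2^2=\|y\|_2^2\leq2HN\sum_\tau\|y(\tau)\|^2+2(HN)^2\|\dot y\|_2^2\leq c\int_{-w_3}^{w_3}|\theta-\varphi|^2\|\hat a(\theta)\|^2d\theta.$$
Here $|\theta-\varphi|\leq2\pi b<2\pi$, so $|\theta-\varphi|\leq c|e^{\ii\theta}-\zeta|$. With~\eqref{eq:riesz}, this proves~\eqref{eq:hautus}.\hfill$\square$

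\medskip
{\it Proof of Theorem~\ref{thm:lower}.} \emph{Step 1: the plant.} Let $n_0$ be a large fixed integer multiple of $T$, and let $\mathcal{G}$ be the set of points of $\frac{2\pi}{n_0}(\mathbb{Z}+\frac12)$ in $[-\pi b,\pi b]$. The integrand in~\eqref{eq:hautus} is the squared norm of a trigonometric polynomial of degree at most $T$. Its supremum and its total variation are at most $cT\sum_t\|a_t\|^2$. So~\eqref{eq:hautus} remains true, with half the constant, for the Riemann sum over $\mathcal{G}$. Parseval's identity on the full grid also gives
$$\frac1{n_0}\sum_{\theta\in\mathcal{G}}\Big\|\sum_ta_te^{\ii\theta t}\Big\|^2\leq\sum_t\|a_t\|^2.$$

The state space is the real space of functions $x:\mathcal{G}\to\cK$ with $x(-\theta)=\overline{x(\theta)}$, where $\|x\|^2$ is the mean of $\|x(\theta)\|^2$. Its complexification consists of all functions $\mathcal{G}\to\cK$. Its dimension $n$ tends to infinity with $J$, and $n\leq n_02^T\leq e^{cJ}$. We regard each $v_S$ as a constant function.

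Let $U$ be multiplication by $e^{\ii\theta}$, which is orthogonal. Let $C$ be the orthogonal projection with kernel
$$\mathcal{N}=\mathrm{span}\{U^tv_S:\ S\hbox{ is a pattern},\ t\in S\}.$$
Put $A=rU$ and $Q=R=\Sigma_0=I$.

\emph{Step 2: the loss-free covariance.} The two discrete inequalities of Step~1 say that $\|x\|\leq c\|(U-\zeta I)x\|$ on the complexification of $\mathcal{N}$. Splitting a general complex $x$ as $(x-Cx)+Cx$, we get
$$\|x\|^2\leq c_3\big(\|(U-\zeta I)x\|^2+\|Cx\|^2\big),\qquad|\zeta|=1.$$
We pass from this Hautus-type estimate to observability by a Fourier argument, as in~\cite{burq}. Apply it to $\sum_{t=0}^{L-1}\zeta^{-t}U^tx$, whose image under $U-\zeta I$ is $\zeta^{1-L}U^Lx-\zeta x$, and average over $\zeta$. The result is $L\|x\|^2\leq c_3(2\|x\|^2+\sum_{t<L}\|CU^tx\|^2)$. For $L=\lceil3c_3\rceil$, it follows that
\begin{equation}\label{eq:obs}
\sum_{t=0}^{L-1}\|CU^tx\|^2\geq\|x\|^2.
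\end{equation}

Suppose no packet is lost and $x_0,\ldots,x_{t+L}$ is feasible. Then $\|x_{t+i}-A^ix_t\|\leq Lr^L$ for $i\leq L$, so $\|CU^ix_t\|\leq1+Lr^L$ for $i<L$. By~\eqref{eq:obs}, $\|x_t\|$ and hence $\|x_{t+L}\|$ are bounded in terms of $r$ and $L$ alone. Lemma~\ref{lem:feasible} now bounds $\|\bar P\|$ independently of $J$. Since $A$ is normal, all these plants lie in one class $\mathcal{P}(\mathrm{Arc}(r,b),\kappa)$.

\emph{Step 3: the covariance with losses.} Fix $t_1\geq1$ with $\PP(\xi_{t_1-1}=o)>0$. Let $\mathcal{A}$ be the event that
\begin{itemize}
\item $\xi_{t_1-1+iN}=o$ for $0\leq i\leq JH$;
\item the reception times in $[t_1,t_1+T)$ form a set $t_1+S$, where $S$ is a pattern;
\item $\gamma_{t_1+T}=1$.
\end{itemize}
There are $n_f=J(H-2D-1)$ free blocks, so $\PP(\mathcal{A})\geq c\,\pi_*^{J(2D+1)}\pi_N^{n_f}$.

On $\mathcal{A}$, put $x_t=0$ for $t<t_1$ and $x_{t_1+t}=r^tU^tv_S$ for $0\leq t\leq T$. This sequence uses one input of norm $1$ and has zero output at every reception before $t_1+T$, so it is feasible. The unit vector $\eta=U^T(v\otimes\cdots\otimes v)$ does not depend on $S$. By Lemma~\ref{lem:feasible}, $\eta'P_{t_1+T}\,\eta\geq r^{2T}2^{-n_f}$ on $\mathcal{A}$. With~\eqref{eq:prime} and~\eqref{eq:H},
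\begin{equation}\label{eq:blowup}
\EE\big[\mathbf{1}_{\mathcal{A}}\,\eta'P_{t_1+T}\,\eta\big]\geq c\,2^J.
\end{equation}
Thus $\|\EE P_{t_1+T}\|\geq c\,2^J$. On $\mathcal{A}$ we also have $t_1+T=\beta_j$ for some $j\leq t_1+T$. So at least one deterministic index $j$ has $\|\EE P_{\beta_j}\|\geq c\,2^J/(t_1+T)$. As $n\leq e^{cJ}$, both quantities exceed a fixed positive power of $n$ for large $J$.

\emph{Step 4: making each plant stable.} Suppose the losses are bounded. The matrix $U$ is a direct sum of plane rotations. Perturb their angles inside $(0,\pi b)$ so that, together with $\pi$, they are linearly independent over $\mathbb{Q}$. Inequalities~\eqref{eq:obs} and~\eqref{eq:blowup} involve finitely many continuous functions of $U$. They therefore survive a small perturbation up to a factor $2$, and so do the conclusions of Steps~2 and~3.

Now no ratio of distinct eigenvalues is a root of unity. The Skolem--Mahler--Lech theorem says that a nonzero linear combination of the powers of such eigenvalues has only finitely many zeros. By observability, $CA^tx=0$ for only finitely many $t$ when $x\neq0$. Every infinite path has infinitely many receptions, so its received matrices $CA^t$ together have full column rank. By K\"onig's lemma, as in~\cite{jungers}, this rank is reached within a number of steps that is the same for all paths. There are finitely many paths of that length. The argument at the end of Step~2 then bounds $P_k$ over all times and paths, by a constant that depends on the plant.\hfill$\square$

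\section{Comparison with Earlier Conditions}\label{sec:comparison}
\subsection{Bounded Markovian Losses}
For the model of~\cite{xiao,wu}, the region $\Omega$ is described by a matrix of size $s+1$.
\begin{proposition}\label{prop:bounded}
For the bounded Markovian model, $z\in\Omega$ if and only if there is $a\geq1$ with
\begin{equation}\label{eq:test}
|z|^2\,\Big[\rho\big(\mathrm{diag}(a,a^2,\ldots,a^{s+1})\,\mathbf{\Pi}\big)\Big]^{|\arg z|/\pi}<a.
\end{equation}
If $(A,C)$ is detectable and every eigenvalue of $A$ passes this test, the plant is peak-covariance stable. Here $Q$ may be singular.
\end{proposition}
{\it Proof.} Write $\rho(\bM_\theta)=1/a$, and let $f$ be a positive eigenvector of $\mathrm{diag}(e^{-\theta\gamma(x)})\bM$ for this eigenvalue. Following the deterministic transitions gives $f(i,0)=a^{i+1}e^{-\theta}\sum_j\pi_{ij}f(j,0)$. So the spectral radius in~\eqref{eq:test} equals $e^\theta$, and $\theta\geq0$ corresponds bijectively to $a\geq1$. Substituting in the definition of $\cI$ proves the first claim. For the second, replace $Q$ by $Q+I$, which can only increase $P_k$. Then apply Theorem~\ref{thm:upper} to a compact neighborhood of $\sigma(A)$ in $\Omega$.\hfill$\square$

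\medskip
Like the condition of~\cite{wu}, this test is invariant under similarity transformations. It needs only a scalar search for each eigenvalue, and no gain matrices. It is not necessary for an individual plant. For instance, an invertible $C$ gives stability under bounded losses for every $A$. Its necessity is the uniform one of Corollary~\ref{cor:iff}.

\begin{example}\rm
Take the matrix $\mathbf{\Pi}_1$ of~\cite{wu}, whose three rows all equal $[\,0.6\ \ 0.2\ \ 0.2\,]$. Then $\gmin=1/3$ and $\gav=5/8$, and the spectral radius in~\eqref{eq:test} is $0.6a+0.2a^2+0.2a^3$. The radius of $\Omega$ depends on the direction as follows.
$$\begin{array}{c|cccc}
|\arg z|&<60^\circ&60^\circ&90^\circ&\geq112.5^\circ\\ \hline
\hbox{radius}&\infty&5^{1/6}\approx1.308&(0.2+0.4\sqrt3)^{-1/4}\approx1.029&1
\end{array}$$
The plant studied in~\cite{wu} has eigenvalues $1.3$ and $1.2$, so Theorem~\ref{thm:sure} covers it for every $s$ and $\mathbf{\Pi}$. By contrast, modes of modulus only $1.03$ spread over the right half-circle admit no dimension-free bound under $\mathbf{\Pi}_1$.
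\end{example}

\subsection{Critical Arrival Probability}
For independent arrivals with probability $\lambda\in(0,1)$, we have $\rho(\bM_\theta)=1-\lambda+\lambda e^{-\theta}$. For $b<\lambda$, the rate $\cI(b)$ is then a Kullback--Leibler divergence. Given $r>1$ and $0<b<1$, let $\lambda_c\in(b,1)$ solve
$$b\log\frac b{\lambda_c}+(1-b)\log\frac{1-b}{1-\lambda_c}=2\log r.$$
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, uniform stability on the sector $\{|z|\leq r,\ |\arg z|\leq\pi b\}$ holds in both senses for $\lambda>\lambda_c$ and fails in both senses for $\lambda<\lambda_c$. As $b\to0$, the value $\lambda_c$ tends to the classical value $1-r^{-2}$ of~\cite{sinopoli,mo,park}. As $b\to1$, it tends to $1$.

\begin{example}\rm
For $b=1/2$ we get $\lambda_c=\frac12\big(1+\sqrt{1-r^{-4}}\big)$. Let $r=1.2$. By~\cite{park}, each detectable plant in the sector with no root-of-unity ratio between distinct eigenvalues is mean-square stable when $\lambda>1-r^{-2}\approx0.306$. The threshold for a bound independent of the dimension is $\lambda_c\approx0.860$.
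\end{example}

\section{Conclusion}\label{sec:conclusion}
We attached to each irreducible finite-state Markov channel a region $\Omega$ that weighs the growth rate of a mode against the chance that arrivals fall below its Nyquist rate. On compact subsets of $\Omega$, the expected covariance and peak covariance are polynomial in the loss-free covariance, the noise parameters and the resolvent constant, in every dimension. For aperiodic channels, no larger open union of centered arcs admits a dimension-free bound.

Several questions remain. We have not optimized the exponent $\alpha$, and we have not decided the case of compact sets that touch the boundary of $\Omega$. We have not characterized spectra made of several separated bands. Finally, Theorem~\ref{thm:lower} concerns the worst direction of the error, and the threshold for the error averaged over all states may be different.

\end{document}
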